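# Redundancy, Extreme Points and the Price of Ideal Formulations for Unions of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small mixed 0-1 formulation can describe a union of exponentially many polytopes, whereas the standard ideal formulations grow with the number of polytopes. We study when a small formulation can be made ideal. We allow continuous auxiliary variables and redundant encodings, and we call a formulation ideal if the projection of its relaxation onto the original and the 0-1 variables has only extreme points with integral 0-1 part.

Our main result is that the only obstruction lies at the extreme points of the convex hull. From any rational formulation of a bounded set \(X\), and a rational ideal formulation of a subset with the same convex hull, one can compute an ideal formulation of \(X\) in polynomial time. Hence every rational formulation can be made ideal at polynomial cost if the hull has polynomially many vertices, and every sharp rational formulation can if the hull is a 0-1 polytope.

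We then show that the extreme points can obstruct much more than idealness. We construct a set with a sharp formulation of size \(O(n^3)\), and a family of its extreme points, that obey a zero-one law. Every subset whose hull has extension complexity below \((3/2)^{n/50}\) contains almost none or almost all of this family. Every branching tree of subexponential arity that divides the set into convex pieces therefore has a node whose hull needs \(2^{\Omega(n)}\) inequalities. The same bound follows for every ideal or hereditarily sharp formulation, with any encoding.

*Key words:* mixed integer programming; ideal formulation; embedding formulation; extension complexity

## 1. Introduction

A mixed integer programming (MIP) formulation with 0-1 variables describes a bounded set as a union of polytopes,

\[
X=\bigcup_{h\in\{0,1\}^k}X^h, \tag{1}
\]

where \(X^h\) is what remains when the 0-1 variables take the value \(h\). The formulation is *sharp* if its linear programming (LP) relaxation describes \(\operatorname{conv}(X)\). It is *ideal* if the relaxation describes the convex hull of the embedded sets \(X^h\times\{h\}\).

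Vielma [20] made this embedding the basis of a complexity theory for unions of polyhedra. He showed that the size of an ideal formulation depends strongly on the choice of the codes \(h\). He also observed that *redundancy*, that is, extra codes for points that are already covered, can reduce the size. Among the questions he left open are why redundancy helps, what idealness costs, and how this cost compares with that of sharpness.

If (1) has few nonempty terms, the extended formulations of Balas, Jeroslow and Lowe [2, 11] are small and ideal. For faces of a simplex, smaller ideal formulations are often available [9, 10, 20, 21]. Most MIP models, however, combine many disjunctions, and then (1) has exponentially many terms. A small ideal formulation of such a set requires a small formulation of \(X\) and a small extended formulation of \(\operatorname{conv}(X)\). We investigate what else it requires, and make two contributions.

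1. **Only the extreme points matter.** Suppose that a subset \(X_0\subseteq X\) with \(\operatorname{conv}(X_0)=\operatorname{conv}(X)\) has a small rational ideal formulation. Then every rational formulation of the bounded set \(X\) can be made ideal at polynomial cost (Theorem 1). Nothing is assumed about the number, shape or position of the pieces of \(X\). The proof surrounds the codes of \(X\) with redundant codes for \(X_0\), which absorb all fractional points of a weak relaxation. Exponentially many redundant codes can be necessary (Example 2).

2. **Sharpness need not survive any branching.** We construct a set with a sharp formulation of size \(O(n^3)\) in which every subset of intermediate density has a convex hull of extension complexity \(2^{\Omega(n)}\) (Theorem 2). This property does not refer to a formulation. It therefore gives lower bounds for all encodings, all amounts of redundancy and all branching rules of subexponential arity (Corollaries 2 and 3).

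The closest earlier work is that of Angulo, Ahmed, Dey and Kaibel [1]. They show that deleting one vertex of a polytope can raise its extension complexity from polynomial to exponential [1, Theorem 9]. They also place the Hamiltonian cycles between two easy layers of the cube, which absorb the fractional vertices of the subtour relaxation [1, Theorem 18]. Both of our constructions develop this idea of absorption. In Theorem 1 it takes place in the space of the codes, so that it applies to arbitrary sets. In Theorem 2 exponentially many vertices depend on one another for it.

Other lower bounds for MIP formulations concern the number of continuous variables [6], or the number of integer variables when the hull itself is hard [5]. Compact formulations that stay sharp under branching without being ideal appear in [3].

We write \([n]=\{1,\dots,n\}\), and \(\mathbf 1\) for the all-ones vector. For a polytope \(P\), \(\operatorname{ext}(P)\) is its set of extreme points and \(\operatorname{xc}(P)\) is the least number of inequalities in an extended formulation of \(P\).

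Section 2 gives the definitions and the known results that we use. Sections 3 and 4 prove the two theorems, and Section 5 discusses what remains open.

## 2. Formulations and Complexity

All sets that we formulate are nonempty and bounded.

**Definition 1 (Formulation).** Let \(S\subseteq\mathbb R^d\times[0,1]^k\times\mathbb R^q\) be a polyhedron, given by a linear system in variables \((x,y,z)\). For \(h\in\{0,1\}^k\) let
\[
X^h=\{x:(x,h,z)\in S\text{ for some }z\}.
\]
We call \(h\) a *code* if \(X^h\neq\emptyset\), and we call \(S\) a *formulation* of \(X\) if (1) holds. Its *size* is the number of inequalities. If the system is rational, its *length* is its binary encoding length.

**Definition 2 (Strength).** A formulation \(S\) of \(X\) is

- *sharp* if \(\operatorname{proj}_x(S)=\operatorname{conv}(X)\);
- *hereditarily sharp* [12] if, whenever some of the variables \(y\) are fixed to their values in a code, the resulting formulation is sharp for the set that it describes;
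- *ideal* if \(\operatorname{proj}_{x,y}(S)=\operatorname{conv}\bigl(\bigcup_h X^h\times\{h\}\bigr)\).

Fixing 0-1 variables selects a face of \(\operatorname{proj}_{x,y}(S)\), so ideal formulations are hereditarily sharp.

Our ideal formulations are the extended embedding formulations of [20, Definition 8], with redundancy allowed as in [20, Definition 17]. A stricter convention requires \(y\) to be integral at every extreme point of \(S\) itself. Theorem 1 is proved for Definition 2 only. The lower bounds of Section 4 hold under both conventions.

We use the following known results.

**Lemma 1 ([2]).** Let \(P^1,\dots,P^m\) be nonempty polytopes with extended formulations of sizes \(s_1,\dots,s_m\). The set
\[
\Bigl\{(x,\lambda):\lambda\ge0,\ \sum_i\lambda_i=1,\ x\in\sum_i\lambda_iP^i\Bigr\}
\]
has an extended formulation of size at most \(\sum_i(s_i+1)\). It uses one copy of the variables of each system, scaled by \(\lambda_i\), and can be written down in polynomial time. Its projection onto \(x\) is \(\operatorname{conv}(\bigcup_iP^i)\).

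Let \(\mathrm{MC}(n)\) be the polytope of all \((u,v)\) that satisfy the McCormick inequalities [15]
\[
0\le u_b\le 1,\qquad \max\{0,u_b+u_{b'}-1\}\le v_{bb'}\le\min\{u_b,u_{b'}\}\qquad(b,b'\in[n],\ b<b').
\]
Its integer points satisfy \(v_{bb'}=u_bu_{b'}\). Their convex hull is the correlation polytope \(\mathrm{COR}(n)\).

**Lemma 2.**

1. The extreme points of \(\mathrm{MC}(n)\) have all entries in \(\{0,\frac12,1\}\) [16].
2. We have \(\operatorname{xc}(\mathrm{COR}(n))\ge(3/2)^n\) ([13], sharpening [8]). Every semidefinite extended formulation of \(\mathrm{COR}(n)\) has matrices of order \(2^{\Omega(n^{2/13})}\) [14].
3. A subset of \(\{0,1\}^n\) with more than \(\sum_{i<D}\binom ni\) elements projects onto all of \(\{0,1\}^D\) on some \(D\) coordinates [18].

## 3. Ideal formulations through redundancy

**Theorem 1.** Let \(X,X_0\subseteq\mathbb R^d\) be bounded sets with \(X\subseteq\operatorname{conv}(X_0)\). Given a rational formulation of \(X\) and a rational ideal formulation of \(X_0\), one can compute in polynomial time a rational ideal formulation of \(X\cup X_0\).

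Throughout this section let \(P=\operatorname{conv}(X_0)\) and \(B=2(d+1)\). Note that \(B\) is even and at least 4.

The proof has two steps. We first reformulate \(X\) so that a point whose 0-1 variables are within \(t\) of integrality is a feasible point mixed with at most a \(Bt\) fraction of a point of \(P\). We then add redundant codes that account for this fraction.

### 3.1. A formulation that is stable under rounding

The given formulation may amplify a small violation of integrality by an exponential factor. The next proposition reduces this factor to \(B\).

**Proposition 1.** Under the assumptions of Theorem 1, one can compute in polynomial time an extended formulation of a polytope \(R\subseteq P\times[0,1]^N\) whose slices \(R^w=\{x:(x,w)\in R\}\) have the following properties.

1. \(X=\bigcup_{w\in\{0,1\}^N}R^w\).
2. If \((x,w)\in R\), \(\bar w\in\{0,1\}^N\) and \(t=\|w-\bar w\|_\infty<1/B\), then
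\[
x\in(1-Bt)\,R^{\bar w}+Bt\,P. \tag{2}
\]

*Proof.* The relaxation of the formulation of \(X_0\) projects onto \(P\). After splitting free variables, adding slacks and homogenizing, we obtain rational matrices \(A\) and \(M\) with
\[
P=\{M\xi:\xi\in K,\ \xi_0=1\},\qquad K=\{\xi=(\xi_0,\dots,\xi_m)\ge0:A\xi=0\}.
\]
Since \(P\) is bounded, \(M\xi\in\xi_0P\) for all \(\xi\in K\), including those with \(\xi_0=0\).

*Certificates.* Every vertex \(x\) of a piece \(X^h\) has polynomial encoding length. It therefore equals \(M\xi\) for some \(\xi\in K\) of polynomial encoding length with \(\xi_0=1\) [19, Chapter 10]. Clear the denominators of \(\xi\), and then divide by the power of two that brings \(\xi_0\) into \([\frac12,1)\). For a polynomially bounded \(\beta\), computable from the input length, the resulting vector is the sum of a subset of
\[
\{2^c\mathbf e^0:-\beta\le c\le-1\}\ \cup\ \{2^c\mathbf e^l:l\in[m],\ -\beta\le c\le\beta\},
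\]
where the \(\mathbf e^l\) are unit vectors and \(c\) is an integer. Denote the vectors in this list by \(g^s\). They are nonnegative, and \(\sum_sg^s_0<1\).

A *certificate* consists of \(h\in\{0,1\}^k\) and bits \(w_{is}\), \(i\in[d+1]\), such that each \(\xi^i=\sum_sw_{is}g^s\) satisfies
\[
\xi^i\in K,\qquad \xi^i_0\ge\tfrac12,\qquad M\xi^i/\xi^i_0\in X^h.
\]
The *polytope of the certificate* is the convex hull of the \(d+1\) points \(M\xi^i/\xi^i_0\). It lies in \(X^h\). By Carathéodory's theorem, the polytopes of all certificates cover \(X\).

Certificates can be recognized in polynomial time by linear programming. By Cook's theorem [7] we can thus compute a formula \(\varphi\) in conjunctive normal form, with at most three literals per clause, whose satisfying assignments project exactly onto the certificates. Its variables \(w\in\{0,1\}^N\) comprise \(h\), the \(w_{is}\) and auxiliary bits.

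*The relaxation.* Let \(R\) be the projection onto \((x,w)\) of the system
\[
\begin{aligned}
&w\in[0,1]^N,\quad\text{the literals of each clause of }\varphi\text{ sum to at least }1,\\
&0\le\mu_i\le2,\quad\max\{0,\mu_i-2(1-w_{is})\}\le v_{is}\le\min\{\mu_i,2w_{is}\},\\
&\xi=\sum_{i,s}v_{is}g^s,\quad A\xi=0,\quad\xi_0=1,\quad x=M\xi .
\end{aligned} \tag{3}
\]
The last line gives \(x\in P\). If \(w\) is integral, then \(w\) satisfies \(\varphi\), \(v_{is}=\mu_iw_{is}\) and \(\xi=\sum_i\mu_i\xi^i\). The bounds \(\mu_i\le2\) are then implied by \(\xi_0=1\) and \(\xi^i_0\ge\frac12\). Hence \(R^w\) is the polytope of the certificate, which proves the first property.

*Rounding.* Let \((x,w)\), \(\bar w\) and \(t\) be as in the second property. If \(\bar w\) violated a clause, the literals of that clause would sum to at most \(3t<1\) at \(w\). So \(\bar w\) satisfies \(\varphi\). Let \(\bar\xi^i\) be the vectors of its certificate, and put \(\bar\mu_i=\max\{0,\mu_i-2t\}\).

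If \(\bar w_{is}=1\), then (3) gives \(\bar\mu_i\le v_{is}\le\mu_i\le\bar\mu_i+2t\). If \(\bar w_{is}=0\), it gives \(0\le v_{is}\le2t\). All coefficients in
\[
\zeta:=\xi-\sum_i\bar\mu_i\bar\xi^i=\sum_{i,s}(v_{is}-\bar\mu_i\bar w_{is})\,g^s
\]
therefore lie in \([0,2t]\). It follows that \(\zeta\in K\) and \(\zeta_0\le2t(d+1)=Bt\). Since \(\sum_i\bar\mu_i\bar\xi^i_0=1-\zeta_0\), we get
\[
x=\sum_i\bar\mu_iM\bar\xi^i+M\zeta\ \in\ (1-\zeta_0)R^{\bar w}+\zeta_0P.
\]
This implies (2), because \(R^{\bar w}\subseteq P\) and \(\zeta_0\le Bt<1\). □

### 3.2. Redundant codes

Let \(k_0\) be the number of 0-1 variables in the ideal formulation of \(X_0\). Let \(Q\subseteq\mathbb R^d\times[0,1]^{k_0}\) be the projection of its relaxation onto the original and the 0-1 variables.

The new formulation has a *block* of 0-1 variables for each \(j\in[N]\). Block \(j\) consists of the groups \(y^{j,0},y^{j,1},\dots,y^{j,k_0}\in\{0,1\}^B\). For \(w\in[0,1]^N\), let \(\Phi(w)\) be the vector in which all entries of block \(j\) equal \(w_j\). The map \(\Phi\) is linear and injective. We embed \(X\) as
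\[
Z_0=\{(x,\Phi(w)):w\in\{0,1\}^N,\ x\in R^w\}.
\]

A single block has room for a whole code of \(X_0\), which we store in the parities of its groups. For \(j\in[N]\), let \(Z_j\) be the set of all \((x,y)\), with \(y\) a 0-1 vector, such that

- every block other than \(j\) is constant;
- the group \(y^{j,0}\) has an odd number of ones;
- \((x,h)\in Q\), where \(h_l\in\{0,1\}\) is the parity of \(y^{j,l}\) for \(l\in[k_0]\).

**Lemma 3.** For each \(j\in[N]\), an extended formulation of \(\operatorname{conv}(Z_j)\) can be computed in polynomial time. Moreover, \((x,\Phi(w))\in\operatorname{conv}(Z_j)\) whenever \(x\in P\), \(w\in[0,1]^N\) and \(1/B\le w_j\le1-1/B\).

*Proof.* Let \(\mathrm{Odd}\) and \(\mathrm{Even}\) be the convex hulls of the odd and the even vectors in \(\{0,1\}^B\). Both have network flow formulations of size \(O(B)\) [4]. We claim that \(\operatorname{conv}(Z_j)\) is the projection of the system
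\[
\begin{aligned}
&(x,h)\in Q,\qquad y^{j,0}\in\mathrm{Odd},\qquad y^{j,l}\in h_l\,\mathrm{Odd}+(1-h_l)\,\mathrm{Even}\quad(l\in[k_0]),\\
&\text{every block other than }j\text{ is constant, with value in }[0,1].
\end{aligned} \tag{4}
\]
By Lemma 1, this system has a linear description of polynomial length. It clearly contains \(Z_j\).

Conversely, take a solution of (4). Write \(y^{j,l}=h_lo^l+(1-h_l)e^l\) with \(o^l\in\mathrm{Odd}\) and \(e^l\in\mathrm{Even}\). By idealness, \((x,h)\) is a convex combination of points \((x',h')\in Q\) with \(h'\) integral. For each of these points, replace \(x\) by \(x'\) and \(y^{j,l}\) by \(h'_lo^l+(1-h'_l)e^l\). With the same weights, the new points average to \((x,y)\). Each of them lies in a product of \(\{x'\}\), parity polytopes and segments, and all vertices of this product belong to \(Z_j\). This proves the claim.

For the second statement, \(\mathrm{Even}\) contains \(0\) and \(\mathbf 1\) because \(B\) is even. The polytope \(\mathrm{Odd}\) contains the unit vectors and their complements, whose averages are \(\frac1B\mathbf 1\) and \((1-\frac1B)\mathbf 1\). Hence \(w_j\mathbf 1\in\mathrm{Odd}\cap\mathrm{Even}\), and (4) holds for any \(h\) with \((x,h)\in Q\). □

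*Proof of Theorem 1.* Let \(Z=Z_0\cup Z_1\cup\dots\cup Z_N\). In \(Z_0\) all groups \(y^{i,0}\) are even, and in \(Z_j\) exactly the group \(y^{j,0}\) among them is odd. A 0-1 vector \(y\) therefore occurs in at most one of these sets. The set \(\{x:(x,y)\in Z\}\) is thus empty, a slice \(R^w\), or a piece of \(X_0\), and all slices with \(w\) integral and all pieces of \(X_0\) occur.

These sets are convex and \(y\) is a vertex of the cube, so taking the convex hull of \(Z\) does not enlarge them. Consequently, any extended formulation of \(\operatorname{conv}(Z)\), with integrality imposed on \(y\) only, is an ideal formulation of \(X\cup X_0\).

Let \(\tilde R=\{(x,\Phi(w)):(x,w)\in R\}\), which contains \(Z_0\). We show that
\[
\tilde R\subseteq\operatorname{conv}(Z). \tag{5}
\]
Then \(\operatorname{conv}(Z)\) is the convex hull of \(\tilde R\) and the polytopes \(\operatorname{conv}(Z_j)\), \(j\in[N]\). The theorem follows from Proposition 1 and Lemmas 1 and 3.

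Let \((x,w)\in R\), and let \(\bar w\) be a 0-1 vector nearest to \(w\). Let \(t=\|w-\bar w\|_\infty\le\frac12\), and let \(j\) be a coordinate where this distance is attained. If \(t=0\), then \((x,\Phi(w))\in Z_0\). If \(t\ge1/B\), then \((x,\Phi(w))\in\operatorname{conv}(Z_j)\) by Lemma 3.

In the remaining case put \(p=Bt\in(0,1)\). By (2), we have \(x=(1-p)\bar x+px'\) with \(\bar x\in R^{\bar w}\) and \(x'\in P\). The vector \(w'=\bar w+(w-\bar w)/p\) lies in \([0,1]^N\) and satisfies \(|w'_j-\bar w_j|=1/B\). In
\[
(x,\Phi(w))=(1-p)\,(\bar x,\Phi(\bar w))+p\,(x',\Phi(w')),
\]
the first point on the right lies in \(Z_0\), and the second lies in \(\operatorname{conv}(Z_j)\) by Lemma 3. This proves (5). □

### 3.3. Consequences

**Corollary 1.** Let \(X\subseteq\mathbb R^d\) be bounded and have a rational formulation of length \(L\).

1. If \(\operatorname{conv}(X)\) has \(m\) vertices, then \(X\) has an ideal formulation of length polynomial in \(L\) and \(m\).
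2. If \(\operatorname{conv}(X)\) is a 0-1 polytope and the formulation is sharp, then \(X\) has an ideal formulation of length polynomial in \(L\).
3. There is a set \(V\) of \(d+1\) points such that \(X\cup V\) has an ideal formulation of length polynomial in \(L\).

*Proof.* A finite set \(V\) has the ideal formulation \(x=\sum_{v\in V}vy_v\), \(\sum_{v\in V}y_v=1\), \(y\ge0\). The vertices of \(\operatorname{conv}(X)\) lie in \(X\) and have encoding length polynomial in \(L\). For the first part, apply Theorem 1 with \(X_0\) the set of these vertices. For the third, let \(X_0=V\) be the vertex set of a large simplex containing \(X\).

For the second part, regard all variables of the sharp formulation as continuous and add 0-1 variables equal to \(x\). This is an ideal formulation of \(X_0=\operatorname{ext}(\operatorname{conv}(X))\), and Theorem 1 applies. □

**Example 1.** Remove from \([0,1]^d\) the interiors of \(m\) rational polyhedral obstacles, and suppose that no corner of the cube is removed. The remaining set \(X\) is an intersection of \(m\) disjunctions and has a big-M formulation of polynomial length. Expanding this intersection into a union produces exponentially many terms. Nevertheless, Theorem 1 with \(X_0=\{0,1\}^d\) gives an ideal formulation of polynomial length, with both \(d\) and \(m\) part of the input.

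The next example shows that the large number of redundant codes in the construction cannot be avoided.

**Example 2.** Let \(X=\operatorname{ext}(\mathrm{COR}(n))\cup V\), where \(V\) is the vertex set of a simplex, of polynomial encoding length, with \(\mathrm{COR}(n)\) in its interior. By Theorem 1, \(X\) has an ideal formulation of polynomial length.

Consider any ideal formulation of \(X\), of size \(s\) and with \(k\) 0-1 variables. Each code selects a single point of \(X\). Suppose that \(\nu\) codes select points of \(V\). The remaining 0-1 vectors are the vertices of at most \(k\nu\) faces of the cube [1, Proposition 15]. Hereditary sharpness and Lemmas 1 and 2 give
\[
k\nu(s+1)\ge\operatorname{xc}(\mathrm{COR}(n))\ge(3/2)^n.
\]
If \(k\) and \(s\) are polynomial, the \(O(n^2)\) points of \(V\) must therefore receive exponentially many codes.

## 4. Extreme points that obstruct every branching

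Corollary 1 might suggest that every sharp formulation can be made ideal at polynomial cost. This section shows that even hereditary sharpness can be out of reach.

**Theorem 2.** For every \(n\ge1\) there are a finite union of polytopes \(X_n\), in dimension \(O(n^2)\), and a set \(W\) of extreme points of \(\operatorname{conv}(X_n)\) with the following properties.

1. \(X_n\) has a sharp formulation of size \(O(n^3)\) and polynomial length.
2. Every convex subset of \(X_n\) contains at most a \(3^{-n}\) fraction of \(W\).
3. Let \(Y\subseteq X_n\) contain a fraction \(\delta\) of \(W\), where \(\min\{\delta,1-\delta\}>30(3/4)^n\). Then \(\operatorname{conv}(Y)\) has a face that projects onto \(\mathrm{COR}(\lceil n/50\rceil)\).

The set \(W\) will be covered by *lines*, and each line will have a *guard* in \(W\). If \(Y\) contains many points of a line but not its guard, then \(\operatorname{conv}(Y)\) has a hard face. An expansion argument then shows that only very small and very large subsets of \(W\) can contain all the guards they need.

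### 4.1. Two ternary linear spaces

Let \(\mathbb F=\{0,1,-1\}\) be the field with three elements, and let \(r=6n+3\). We use the set of positions \(E=\{0\}\cup\{j,\bar j:j\in[r]\}\). For \(\varepsilon\in\{+1,-1\}\) let
\[
C_\varepsilon=\Bigl\{c\in\mathbb F^E:\ c_0=\sum_{j\in[r]}c_j,\quad c_{\bar j}=c_0-\varepsilon c_j\ \ \forall j\in[r]\Bigr\}.
\]
We call the elements of \(C_\varepsilon\) *words*. They are parametrized freely by \(c_1,\dots,c_r\). (The associated matroids are known as spikes.) For \(J\subseteq[r]\) let
\[
I(J)=\{0\}\cup J\cup\{\bar j:j\in[r]\setminus J\},\qquad O(J)=E\setminus I(J).
\]
The set \(O(J)\) contains exactly one position from each pair \(\{j,\bar j\}\). All congruences below are modulo 3.

**Lemma 4.**

1. If \(|J|\equiv\varepsilon\), the words of \(C_\varepsilon\) that vanish on \(O(J)\) are the multiples of the word \(c^J\) whose coordinates \(c_1,\dots,c_r\) form the incidence vector of \(J\). The support of \(c^J\) is \(I(J)\).
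2. If \(|J|\not\equiv\varepsilon\), the restriction map \(C_\varepsilon\to\mathbb F^{O(J)}\) is a bijection.
3. If \(|J|\equiv\varepsilon\), a word \(c\in C_{-\varepsilon}\) agrees on \(O(J)\) with some word of \(C_\varepsilon\) if and only if \(\sum_{j\in J}c_j=0\).

*Proof.* A word of \(C_\varepsilon\) vanishes on \(O(J)\) exactly when \(c_j=0\) for \(j\in[r]\setminus J\) and \(c_j=\varepsilon c_0\) for \(j\in J\). The equation for \(c_0\) then reads \(c_0=\varepsilon|J|c_0\). It leaves \(c_0\) free if \(|J|\equiv\varepsilon\), and forces \(c=0\) otherwise. Since \(\dim C_\varepsilon=r=|O(J)|\), the first two parts follow.

Now let \(|J|\equiv\varepsilon\). For either sign \(\varepsilon'\) and every \(c\in C_{\varepsilon'}\),
\[
\sum_{j\in J}c_{\bar j}-\varepsilon\sum_{j\in[r]\setminus J}c_j=(\varepsilon-\varepsilon')\sum_{j\in J}c_j.
\]
The left side is a nonzero linear form on \(\mathbb F^{O(J)}\). It vanishes on the restriction of \(C_\varepsilon\), which has dimension \(r-1\) by the first part and hence equals its kernel. Taking \(\varepsilon'=-\varepsilon\) proves the third part. □

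### 4.2. The set and its sharp formulation

We use coordinates \(x=(t,v,\tau)\), where
\[
t=(t^b_{e,\alpha})_{b\in[n],\,e\in E,\,\alpha\in\mathbb F},\qquad v=(v_{bb'})_{b<b'},\qquad\tau\in\mathbb R.
\]
We write \(t^b\) and \(t_e\) for the subvectors with \(b\) and \(e\) fixed, respectively, and we abbreviate \(u_b=t^b_{0,0}\).

Represent a word \(c\) by the 0-1 vector in \(\mathbb R^{E\times\mathbb F}\) with ones at the entries \((e,c_e)\). Let \(D_\varepsilon\) be the convex hull of these vectors for \(c\in C_\varepsilon\). Words correspond to paths in a layered network with nodes \((j,c_0,c_1+\dots+c_j)\), in which the arc entering layer \(j\) determines \(c_j\) and \(c_{\bar j}\). Hence \(D_\varepsilon\) is a projection of a flow polytope of size \(O(r)\). Define
\[
R_\varepsilon=\{(t,v,\tau):\ t^b\in D_\varepsilon\ \ \forall b\in[n],\quad(u,v)\in\mathrm{MC}(n),\quad\tau=\varepsilon\}.
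\]
Let \(W_\varepsilon\) be the set of integer points of \(R_\varepsilon\), and let \(W=W_{+1}\cup W_{-1}\). We identify \(W_\varepsilon\) with the set \(C_\varepsilon^n\) of tuples of words \(a=(a^1,\dots,a^n)\).

For \(p\in R_\varepsilon\), the function
\[
\theta^b_e(p)=1-\max_{\alpha\in\mathbb F}t^b_{e,\alpha}(p)
\]
measures how fractional position \(e\) of the \(b\)-th word is. It is nonnegative, concave and piecewise linear.

Let \(\eta=1/(4n)\). For \(b\in[n]\), let \(U_{\varepsilon,b}\) be the set of points \(p+\eta(p-p')\) such that
\[
p\in R_\varepsilon,\quad p'\in R_{-\varepsilon},\quad\theta^b_0(p)\ge\tfrac12,\quad\|t_e(p)-t_e(p')\|_\infty\le2\theta^b_e(p)\ \ \forall e\in E. \tag{6}
\]
For \(j\in[r]\), let
\[
L_{\varepsilon,j}=\Bigl\{p\in R_\varepsilon:\ \sum_b\theta^b_j(p)\ge\tfrac12,\quad\sum_b\theta^b_{\bar j}(p)\ge\tfrac12\Bigr\}.
\]
By concavity of the \(\theta^b_e\), these sets are polytopes. Like \(R_\varepsilon\), each has an extended formulation of size \(O(n^2)\). We define
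\[
X_n=W\ \cup\ \bigcup_{\varepsilon,b}U_{\varepsilon,b}\ \cup\ \bigcup_{\varepsilon,j}L_{\varepsilon,j}.
\]

For \(O\subseteq E\) and a tuple of words \(a\), consider the affine function
\[
f_{O,a}(x)=\sum_{e\in O}\sum_{b\in[n]}\bigl(1-t^b_{e,a^b_e}\bigr).
\]
It is nonnegative on \(R_{\pm1}\). It vanishes at a point of \(R_{\pm1}\) exactly when each \(t^b\) is a convex combination of words that agree with \(a^b\) on \(O\). In that case \(\theta^b_e=0\) for all \(e\in O\) and all \(b\).

**Lemma 5.** The function \(f=f_{O,a}\) is nonnegative on \(X_n\). If \(p,p'\) satisfy (6) and \(f(p+\eta(p-p'))=0\), then \(f(p)=0\).

*Proof.* By (6),
\[
|f(p)-f(p')|\le n\sum_{e\in O}\|t_e(p)-t_e(p')\|_\infty\le2n\sum_{e\in O}\theta^b_e(p)\le2nf(p).
\]
Hence \(f(p+\eta(p-p'))\ge(1-2n\eta)f(p)=f(p)/2\). All other points of \(X_n\) lie in \(R_{\pm1}\). □

**Definition 3 (Lines and Guards).** Let \(|J|\equiv\varepsilon\) and \(a\in W_\varepsilon\). The *line* through \(a\) with direction \(J\) is the set of \(3^n\) points
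\[
\ell=\{(a^1+s_1c^J,\dots,a^n+s_nc^J):s\in\mathbb F^n\}\subseteq W_\varepsilon.
\]
Its *guard* \(\gamma(\ell)\) is the point of \(W_{-\varepsilon}\) whose words agree with those of \(a\) on \(O(J)\). By Lemma 4, the guard exists and is unique. We write \(f_\ell=f_{O(J),a}\).

**Lemma 6.** Every point of \(W\) is an extreme point of \(\operatorname{conv}(X_n)\). For a line \(\ell\subseteq W_\varepsilon\), the set \(\{x\in X_n:f_\ell(x)=0\}\) consists of

- the guard \(\gamma(\ell)\), where \(\varepsilon\tau=-1\);
- the points of \(\ell\), where \(\varepsilon\tau=1\);
- points where \(\varepsilon\tau=1+2\eta\).

*Proof.* Let \(a\in W\). The function \(f_{E,a}\) has no zero in any \(L_{\varepsilon,j}\). By Lemma 5 and the condition \(\theta^b_0(p)\ge\frac12\), it has none in any \(U_{\varepsilon,b}\). Its zeros in \(X_n\) are \(a\) and at most one other point of \(W\). So \(a\) is a vertex of the face that \(f_{E,a}\) defines.

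Now consider \(f_\ell\). By Lemma 4, its zeros in \(W_\varepsilon\) are the points of \(\ell\). Its only zero in \(R_{-\varepsilon}\) is \(\gamma(\ell)\), since the words are determined and an integral \(u\) determines \(v\). It has no zero in \(L_{\pm1,j}\), because \(j\) or \(\bar j\) lies in \(O(J)\).

By Lemma 5, a zero in \(U_{-\varepsilon,b}\) would have \(p=\gamma(\ell)\) in (6), which contradicts \(\theta^b_0(p)\ge\frac12\). Finally, \(\varepsilon\tau=1+2\eta\) holds throughout \(U_{\varepsilon,b}\). □

The sets \(U_{\varepsilon,b}\) and \(L_{\varepsilon,j}\) were chosen to absorb the fractional vertices of \(R_\varepsilon\).

**Lemma 7.** \(R_\varepsilon\subseteq\operatorname{conv}(X_n)\).

*Proof.* Let \(p=(t,v,\varepsilon)\) be a vertex of \(R_\varepsilon\). Write \(t^b=u_bt^{b,1}+(1-u_b)t^{b,0}\), where \(t^{b,i}\) lies in the face of \(D_\varepsilon\) on which the entry \((0,0)\) equals \(i\).

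Keeping the \(t^{b,i}\) fixed and varying \((u,v)\) gives an injective affine map from \(\mathrm{MC}(n)\) into \(R_\varepsilon\). So \((u,v)\) is a vertex of \(\mathrm{MC}(n)\), and it is half-integral by Lemma 2. Keeping \((u,v)\) fixed shows that every \(t^{b,i}\) with positive weight is a vertex of \(D_\varepsilon\). Thus each \(t^b\) is either a word, or the midpoint of two words that differ in position 0. In particular, every \(\theta^b_e(p)\) is \(0\) or \(\frac12\).

If all \(t^b\) are words, then \(p\in W\). Otherwise let \(F\) be the set of positions \(e\) for which \(t_e\) is fractional. If \(F\) contains a pair \(\{j,\bar j\}\), then \(p\in L_{\varepsilon,j}\).

Suppose that \(F\) contains no such pair. Fix \(b\) such that \(t^b\) is the midpoint of two distinct words, and let \(c\) be their difference. Since \(c_{\bar j}+\varepsilon c_j=c_0\ne0\), the support of \(c\) contains \(0\) and meets every pair. This support lies in \(F\). Hence it equals \(F\), and \(F=I(J)\) for some \(J\). Lemma 4 gives \(|J|\equiv\varepsilon\).

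Form \(a\in W_\varepsilon\) by choosing one word from the representation of each \(t^{b'}\), and let \(\ell\) be the line through \(a\) with direction \(J\). For \(e\in O(J)\) we have \(t_e(p)=t_e(\gamma(\ell))\), and for \(e\in I(J)\) we have \(2\theta^b_e(p)=1\). So \(p\) and \(p'=\gamma(\ell)\) satisfy (6). The point \(p\) lies on the segment from \(\gamma(\ell)\in W\) to \(p+\eta(p-\gamma(\ell))\in U_{\varepsilon,b}\). □

*Proof of Theorem 2, parts 1 and 2.* Apply Lemma 1 to the \(O(n)\) polytopes \(R_\varepsilon\), \(U_{\varepsilon,b}\) and \(L_{\varepsilon,j}\), omitting any that are empty. Require the multipliers, and the copies of \(t\) that belong to \(R_{+1}\) and \(R_{-1}\), to be integral. This is a formulation of \(X_n\) of size \(O(n^3)\) and polynomial length. It is sharp by Lemma 7.

By Lemma 6, the midpoint of two distinct points of a line does not belong to \(X_n\). A convex subset of \(X_n\) therefore contains at most one point of each line. The lines with a fixed direction partition \(W_\varepsilon\), which proves part 2. □

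### 4.3. The zero-one law

Let \(\kappa=(3/4)^n\) and fix \(Y\subseteq X_n\). We call a line *rich* if \(Y\) contains at least a fraction \(\kappa\) of its points.

**Lemma 8.** If \(\ell\) is rich and \(\gamma(\ell)\notin Y\), then \(\operatorname{conv}(Y)\) has a face that projects onto \(\mathrm{COR}(\lceil n/50\rceil)\).

*Proof.* Let \(\ell\subseteq W_\varepsilon\). By Lemma 5, the equation \(f_\ell=0\) defines a face of \(\operatorname{conv}(Y)\). Since the guard is missing, Lemma 6 shows that \(\varepsilon\tau\ge1\) is valid on this face and defines the face \(\operatorname{conv}(Y\cap\ell)\).

Along \(\ell\), the tuple \((a^1_0,\dots,a^n_0)\) takes each value in \(\mathbb F^n\) once, and \(u\) records which of its entries are zero. Each \(u\in\{0,1\}^n\) thus arises from at most \(2^n\) points of \(\ell\). So \(Y\cap\ell\) yields at least \(\kappa3^n/2^n=(9/8)^n\) vectors \(u\). With \(H\) the binary entropy function,
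\[
\sum_{i\le n/50}\binom ni\le2^{H(1/50)n}<1.11^n<(9/8)^n.
\]
By Lemma 2, these vectors realize all 0-1 patterns on some \(\lceil n/50\rceil\) coordinates. Project onto the corresponding variables \(u_b\) and \(v_{bb'}\). □

Let \(\delta_\varepsilon=|Y\cap W_\varepsilon|/|W_\varepsilon|\). Let \(\mathcal J_{+1}\) and \(\mathcal J_{-1}\) be the families of subsets of \([r]\) of sizes \(3n+1\) and \(3n+2\), respectively. Each has at least \(8^n\) members, and \(|J|\equiv\varepsilon\) for \(J\in\mathcal J_\varepsilon\).

A *random line* in \(W_\varepsilon\) is obtained by choosing \(J\in\mathcal J_\varepsilon\) and \(a\in W_\varepsilon\) uniformly and independently. Let \(\rho\) be the fraction of its points that lie in \(Y\), so that \(\mathbb E\rho=\delta_\varepsilon\).

**Lemma 9.** For a random line \(\ell\) in \(W_\varepsilon\),
\[
\mathbb E[\rho(1-\rho)]\ge\tfrac14\delta_\varepsilon(1-\delta_\varepsilon)\qquad\text{and}\qquad\Pr[\gamma(\ell)\in Y]\le\delta_{-\varepsilon}+\kappa.
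\]

*Proof.* Identify \(W_\varepsilon\) with \(\mathbb F^{r\times n}\) through the coordinates \(a^b_j\), \(j\in[r]\). For \(\phi\in\mathbb F^{r\times n}\), let \(\hat Y(\phi)\) be the corresponding Fourier coefficient of the indicator function of \(Y\cap W_\varepsilon\). Averaging over the lines with direction \(J\) retains exactly the characters with \(\sum_{j\in J}\phi^b_j=0\) for all \(b\). By Parseval's identity,
\[
\mathbb E\rho^2=\sum_\phi|\hat Y(\phi)|^2\ \Pr_J\Bigl[\sum_{j\in J}\phi^b_j=0\ \ \forall b\Bigr].
\]

We claim that this probability is at most \(3/4\) for \(\phi\ne0\). Choose \(b\) with \(\phi^b\neq0\). If \(\phi^b\) is constant, the sum never vanishes, because \(|J|\not\equiv0\). Otherwise choose \(i,i'\) with \(\phi^b_i\ne\phi^b_{i'}\). The set \(J\) contains exactly one of \(i,i'\) with probability \((3n+2)/(6n+3)>\frac12\). Exchanging \(i\) and \(i'\) pairs up these sets and changes the sum, so the sum is nonzero for at least half of them. This proves the claim.

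It follows that \(\mathbb E\rho^2\le\delta_\varepsilon^2+\frac34\delta_\varepsilon(1-\delta_\varepsilon)\), which is the first inequality.

For fixed \(J\), the guard is an \(\mathbb F\)-linear function of \(a\). By Lemma 4, it is uniformly distributed on
\[
\Lambda_J=\Bigl\{\tilde a\in W_{-\varepsilon}:\sum_{j\in J}\tilde a^b_j=0\ \ \forall b\Bigr\},
\]
a subspace of density \(3^{-n}\). Relative to the uniform distribution on \(W_{-\varepsilon}\), the guard of a random line therefore has the density function
\[
g=\frac{3^n}{|\mathcal J_\varepsilon|}\sum_{J\in\mathcal J_\varepsilon}\mathbb 1_{\Lambda_J}.
\]
Two distinct nonzero 0-1 vectors are linearly independent over \(\mathbb F\), so the events \(\Lambda_J\) are pairwise independent. Hence \(\operatorname{Var}(g)\le3^n/|\mathcal J_\varepsilon|\le(3/8)^n\le\kappa^2\), and
\[
\Pr[\gamma(\ell)\in Y]\le\delta_{-\varepsilon}+\mathbb E|g-1|\le\delta_{-\varepsilon}+\kappa.\qquad\square
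\]

*Proof of Theorem 2, part 3.* By Lemma 8, it suffices to find a rich line whose guard is not in \(Y\). Suppose that there is none.

The quantity \(\rho+\rho(1-\rho)\) is always at most \(1\), and it is at most \(2\kappa\) on lines that are not rich. For both signs \(\varepsilon\), Lemma 9 gives
\[
\delta_\varepsilon+\tfrac14\delta_\varepsilon(1-\delta_\varepsilon)\ \le\ \Pr[\ell\text{ is rich}]+2\kappa\ \le\ \delta_{-\varepsilon}+3\kappa.
\]
These two inequalities imply \(|\delta_{+1}-\delta_{-1}|\le3\kappa\), and their sum gives \(\sum_\varepsilon\delta_\varepsilon(1-\delta_\varepsilon)\le24\kappa\). Since \(\delta=(\delta_{+1}+\delta_{-1})/2\),
\[
\delta(1-\delta)=\tfrac12\sum_\varepsilon\delta_\varepsilon(1-\delta_\varepsilon)+\tfrac14(\delta_{+1}-\delta_{-1})^2\le15\kappa.
\]
Thus \(\min\{\delta,1-\delta\}\le30\kappa\), contrary to the hypothesis. □

### 4.4. Lower bounds for branching and for formulations

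**Definition 4 (Branching Tree).** A *branching tree* is a finite rooted tree whose nodes carry sets. The set of an inner node is the union of the sets of its children, and the sets of the leaves are convex.

The definition does not restrict how a set is divided. It includes branching on variables, on general disjunctions and in the original space, provided that branching continues until all pieces are convex.

**Corollary 2.** Consider a branching tree whose root set \(X\) satisfies \(W\subseteq X\subseteq X_n\), and in which each node has at most \((4/3)^n/60\) children. Then the convex hull of the set of some node has a face that projects onto \(\mathrm{COR}(\lceil n/50\rceil)\).

*Proof.* Take a deepest node whose set contains more than half of \(W\). By part 2 of Theorem 2, it is not a leaf. One of its children then contains a fraction \(\delta\) of \(W\) with \(30(3/4)^n<\delta\le\frac12\). Part 3 applies to this child. □

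**Corollary 3.** Let \(n\) be sufficiently large and let \(W\subseteq X\subseteq X_n\). Each of the following has at least \((3/2)^{n/50}\) inequalities.

1. Any hereditarily sharp formulation of \(X\), and in particular any ideal formulation.
2. Any rational formulation of \(X\) with general integer variables whose relaxation is pointed and satisfies the integrality constraints at all its extreme points.
3. Any polytope that projects onto \(\operatorname{conv}(X_n)\) and whose vertices all project onto vertices.

If the polyhedron \(S\) in the first part is replaced by the solution set of a linear matrix inequality, then the matrices have order \(2^{\Omega(n^{2/13})}\).

*Proof.* For the first part, fix \(y_1,y_2,\dots\) in turn. This gives a binary branching tree. By hereditary sharpness, the hull of each nonempty node set is a projection of an affine section of \(S\). Corollary 2 and Lemma 2 give both the linear and the semidefinite bound.

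For the other two parts, let \(S\) be the polyhedron in question and \(s\) its number of inequalities. The extreme points of \(S\) project into \(X_n\). Its recession directions have zero \(x\)-component; in the second part this holds because \(S\) is rational and \(X\) is bounded. For a nonempty face \(G\) of \(S\), let \(Y(G)\) be the projection of its set of extreme points. Then \(\operatorname{proj}_x(G)=\operatorname{conv}(Y(G))\).

The points of \(W\) lie in \(\operatorname{proj}_x(S)\) and are extreme in \(\operatorname{conv}(X_n)\), so \(W\subseteq Y(S)\). Start from \(S\), and let the children of a face be its facets, until vertices are reached. The sets \(Y(G)\) form a branching tree with at most \(s\) children per node. Either \(s>(4/3)^n/60\), or Corollary 2 and Lemma 2 give \(s\ge(3/2)^{n/50}\). For large \(n\), the first bound implies the second. □

Pashkovich and Weltge [17] call a vertex of an extension *hidden* if it does not project onto a vertex. They show that hidden vertices can be necessary for an extension of minimum size. Since \(\operatorname{xc}(\operatorname{conv}(X_n))=O(n^3)\), the third part shows that they can be necessary for polynomial size.

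## 5. Relations between complexity measures and future work

For a bounded set \(X\), let \(\mathrm{any}(X)\), \(\mathrm{sharp}(X)\) and \(\mathrm{ideal}(X)\) be the least lengths of an arbitrary, a sharp and an ideal rational formulation. Theorem 1 gives
\[
\mathrm{any}(X)\le\mathrm{sharp}(X)\le\mathrm{ideal}(X)\le\operatorname{poly}\bigl(\mathrm{any}(X),\ \mathrm{ideal}(\operatorname{ext}(\operatorname{conv}(X)))\bigr).
\]
Among all sets with a given convex hull and a formulation of polynomial length, the vertex set is therefore the hardest to formulate ideally, up to a polynomial.

By Corollary 3, the last argument of the polynomial cannot be replaced by \(\mathrm{sharp}(X)\). By Corollary 1, no counterexample can have a 0-1 hull or a hull with polynomially many vertices. The measure \(\mathrm{ideal}(X)\) is also far from monotone: adding \(O(n^2)\) points to \(X_n\) lowers it from exponential to polynomial.

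We do not expect the formulations of Theorem 1 to be useful in computation. They apply to any bounded rational MIP model once \(d+1\) artificial points are added. This shows that small size and idealness, in the sense of Definition 2, say little about a formulation when redundancy is unrestricted. A measure that also charges for the number of codes, as in Example 2, may be more informative.

Three questions remain open.

1. Can every hereditarily sharp formulation be made ideal at polynomial cost?
2. Does the vertex set of every rational polytope have an ideal formulation of length polynomial in that of its inequality description? By Theorem 1, a positive answer would extend to every set with that hull and a formulation of polynomial length.
3. Does Theorem 1 hold under the stricter convention that all extreme points of the extended relaxation have integral 0-1 part?
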